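# Hide Your Leader: Instance-Optimal Bandits and Reinforcement Learning under Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shariff and Sheffet (2018) asked for a private version of the instance-optimal linear bandit algorithm of Lattimore and Szepesvári, one that interpolates between UCB and adaptation to the action set. We answer this question under joint differential privacy (JDP), with no loss in the leading constant. Our main tool is a black-box reduction for stochastic problems with finitely many decisions and observed rewards, including structured bandits and episodic reinforcement learning. It turns any algorithm with regret $(c+o(1))\log T$ into a purely $\varepsilon$-JDP algorithm with the same $c$ on every instance. Privacy adds a horizon-independent term of order $1/\varepsilon$, which is necessary. The constant is preserved even if user $t$ demands a budget $\varepsilon_t$ that vanishes, as long as $t\varepsilon_t\to\infty$. A budget of $O(1/t)$ forces polynomial regret. For categorical and Gaussian observations, a single algorithm attains the Graves–Lai constant and retains the finite-time regret of any given private algorithm, up to an additive $O(\log^2T/\varepsilon)$.

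## 1 INTRODUCTION

On a fixed stochastic bandit instance, the best achievable regret typically grows like $c\log T$, where $c$ solves an information-allocation problem (Lai and Robbins, 1985; Graves and Lai, 1997). In structured problems, attaining $c$ takes carefully directed exploration. For linear bandits, Lattimore and Szepesvári (2017) gave an algorithm that attains it and showed that optimism can be arbitrarily worse.

Privacy appears to conflict with this goal. If the whole sequence of decisions must be $\varepsilon$-differentially private, the constant for Bernoulli bandits is at least $1/\varepsilon$ per suboptimal arm (Azize et al., 2025). In contextual bandits and reinforcement learning (RL), the standard requirement is instead joint differential privacy, which protects each user against a coalition of all the others (Kearns et al., 2014; Vietri et al., 2020). When Shariff and Sheffet (2018) brought JDP to linear bandits, they privatized an optimistic algorithm. They left open the design of a private counterpart of the Lattimore–Szepesvári algorithm "which interpolates between UCB and fine-tuning to the specific action set."

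Subsequent work has sharpened worst-case rates, but to our knowledge no JDP algorithm attains the instance-optimal constant for linear bandits, dueling bandits or RL. The closest work is the preprint *The Price of Joint Differential Privacy in Bandits* (2027). For unstructured $K$-armed bandits, it shows that hiding a user's arm and subsampling make JDP cheaper than privacy of the whole sequence. Its mechanisms release noisy reward sums and privately selected arms. In a structured problem, the exploration plan is itself a complicated function of the data, and it must also be protected.

Our starting point is the Follow Your Leader reduction of Raveh, Honda and Sugiyama (2025) for multiplayer dueling bandits. There, one player runs an unmodified base algorithm, while the others exploit its candidate and contribute no feedback. The candidate is wrong so rarely that the followers do not affect the leading term. We observe that followers can therefore provide cover for the leader at no asymptotic cost. We assign the leader's role to a secret and very sparse set of users, so that no one can tell whose data were used.

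We obtain the following results:

- A black-box reduction gives pure JDP and preserves the coefficient of $\log T$ of any base algorithm. It needs no sensitivity bound and no boundedness of the data.
- For a constant budget, the regret is at most $(c+\eta)\log T+C/\varepsilon$ for any $\eta>0$, with $C$ independent of $T$ and $\varepsilon$. The order $1/\varepsilon$ is optimal.
- For vanishing budgets there is a sharp threshold. Privacy leaves the constant unchanged if $t\varepsilon_t\to\infty$, and rules out consistency if $\varepsilon_t=O(1/t)$.
- For contextual linear bandits and many other classes, one private algorithm is asymptotically optimal and nearly as good as any given private algorithm at every horizon. This answers the question of Shariff and Sheffet.

Section 2 sets up the model and Section 3 gives the lower bound. Section 4 presents the reduction, Section 5 adds worst-case guarantees, and Section 6 concludes. Further related work is in Appendix A, computational costs are in Appendix B, and all proofs are in Appendices C–E.

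## 2 PROBLEM FORMULATION

There are $K$ decisions and a space $\mathcal X$ of users. Applying decision $a\in[K]$ to user $x$ produces an observation $y(x,a)$. An instance $\nu$ is a distribution on $\mathcal X$, and $P^\nu_a$ denotes the law of $y(X,a)$ for $X\sim\nu$. Each instance has gaps $\Delta_a=\Delta_a(\nu)\ge0$, and the optimal set $\mathcal O=\{a:\Delta_a=0\}$ is nonempty. We write $\Delta_{\max}$ for the largest gap and $\Delta_{\min}$ for the smallest positive one.

In round $t$, the learner chooses $A_t$ from the past and observes $y(X_t,A_t)$, where the users $X_t$ are i.i.d. from $\nu$. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{A_t}$. An algorithm is *consistent* on a class if $\mathbb E\mathcal R(T)=o(T^s)$ for every $s>0$ and every instance in the class.

We say that *rewards are observed* if each observation includes a sub-Gaussian reward with mean $r_a$, and $\Delta_a=\max_b r_b-r_a$. This covers multi-armed and linear bandits. It also covers bandits with finitely many contexts and tabular episodic RL, where a decision is a deterministic policy and a user supplies a whole episode. In dueling bandits, a decision is a pair of arms and rewards are not observed.

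A *privacy profile* is a nonincreasing sequence $\varepsilon=(\varepsilon_t)$ in $(0,1]$. The usual case is a constant profile.

**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-JDP if, for all $t\le T$, all $x,x'\in\mathcal X^T$ that differ only in user $t$, and all events $E$,
$$
\mathbb P_x(A_{-t}\in E)\le e^{\varepsilon_t}\,\mathbb P_{x'}(A_{-t}\in E)+\delta,\qquad A_{-t}=(A_s)_{s\le T,\ s\ne t}.
$$
If $\delta=0$, it is purely $\varepsilon$-JDP.

When decisions are policies, the coalition sees its members' entire policies. The definition therefore implies the corresponding guarantee for their actions, and also the future-only notion of Shariff and Sheffet (2018). Algorithms that compute their policies from differentially private statistics, as theirs does, satisfy it.

## 3 LOWER BOUND

We begin by identifying how much privacy can possibly be free.

**Theorem 3.1.** Let $\nu,\nu'$ have disjoint optimal sets and total variation distance $\lambda$. Let $\Delta$ be the smallest positive gap in either instance. Every purely $\varepsilon$-JDP algorithm satisfies
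$$
\mathbb E_\nu\mathcal R(T)+\mathbb E_{\nu'}\mathcal R(T)\ \ge\ \Delta\sum_{t=1}^T\exp\Big(-\lambda\sum_{s<t}\varepsilon_s\Big).
$$

The proof, a standard coupling argument, is in Appendix C. The theorem has two consequences.

For a constant profile and $T=\lceil1/\varepsilon\rceil$, the right side is at least $\Delta/(e\varepsilon)$. Hence a bound $c\log T+f(\varepsilon)$, with $c$ independent of $\varepsilon$, can hold on both instances only if $f(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.

If $\varepsilon_t\le\kappa/t$, the right side is at least $\Delta e^{-\lambda\kappa}T^{1-\lambda\kappa}$. Bernoulli, linear and dueling bandits all contain such pairs with arbitrarily small $\lambda$. On these classes, **no purely JDP algorithm is consistent when $\varepsilon_t=O(1/t)$**. From now on we assume $t\varepsilon_t\to\infty$.

## 4 HIDE YOUR LEADER BLACK BOX ALGORITHM

The reduction accesses the base algorithm through a *voter*. For each integer level $w\ge1$, this is a non-private procedure that interacts with at most $n(w)$ users and returns a vote $V\in[K]\cup\{\bot\}$, where $\bot$ means abstention. We take $n(w)$ to be a nondecreasing integer sequence with $n(w)\ge w$, and write $g(w)$ for the voter's expected regret.

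**Assumption 4.1.** On the instance $\nu$, for some $c<\infty$ and some decision $a^\circ$:

- (a) $\limsup_{w\to\infty}g(w)/w\le c$;
- (b) $\mathbb P(V\notin\mathcal O)\le e^{-w}$ for all sufficiently large $w$;
- (c) $\mathbb P(V=a^\circ)\to1$ as $w\to\infty$.

This plays the role of the candidate assumption of Raveh et al. (2025). We will derive it from a regret bound alone. Separately, we call a voter *sound* on $\nu$ if, for **every** $w\ge1$, it votes for a suboptimal decision with probability at most $e^{-w}$. A sound voter may abstain freely.

Algorithm 1 conceals one execution of the voter in a window of users. At level $w$, put
$$
n=n(w),\qquad \beta=\frac{e^{-w}}{n},\qquad \gamma=\frac{\beta}{(K+1)^{n+1}},\qquad B(w)=\frac{16n}{\gamma}.
$$

> **Algorithm 1: Hidden Run**
>
> **Input:** level $w$, budget $\varepsilon'\in(0,1]$, default decision $a$.
>
> 1. The window consists of the next $\lceil B(w)/\varepsilon'\rceil$ users. Secretly mark each one independently with probability $\rho=\gamma\varepsilon'/2$.
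> 2. The first $n$ marked users are *leaders*. All other users receive $a$, and their observations are discarded.
> 3. With probability $\beta$, decided secretly at the start, the run is *blind*. Leaders then receive independent uniform decisions, and the vote is uniform on $[K]\cup\{\bot\}$.
> 4. Otherwise, pass the leaders in order to a fresh voter of level $w$ and return its vote. If it stops early, the remaining leaders receive $a$. If the window ends first, return $\bot$.

Subsampling alone would not give pure privacy, because a leader's data could cause an outcome that is otherwise impossible. Blind runs give every outcome a probability of at least $\gamma$.

**Lemma 4.2.** Algorithm 1 has the following properties.

- (a) Changing one user changes the probability of any joint value of the vote and the other users' decisions by a factor of at most $e^{\varepsilon'}$.
- (b) With i.i.d. users, the law of its vote is within total variation $2e^{-w}$ of the voter's. The decisions chosen by the voter or at random have expected regret at most $g(w)+\Delta_{\max}$.

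The window is exponentially longer than the run it hides, so we cannot hide a run of length $T$. We instead combine many short runs whose levels grow slowly. Define
$$
\tau_0=\lceil1/\varepsilon_1\rceil,\qquad b_k=\min\Big\{k,\ \inf_{t\ge2^{k-1}\tau_0}t\,\varepsilon_{2t}\Big\},\qquad w_k=\max\{w\ge1:B(w)\le b_k\},
$$
with $w_k=0$ if there is no such $w$. The levels $w_k$ are deterministic and nondecreasing, tend to infinity, and satisfy $w_k\le\log k$.

Algorithm 2 also takes a fallback Alg1. We allow two choices. For any profile, Alg1 may play a fixed decision, in which case we set $\delta=0$. For a constant profile, Alg1 may be any anytime $(\varepsilon,\delta)$-JDP algorithm with $\delta\ge0$. We write $R_1(T)$ for its expected regret when run alone.

> **Algorithm 2: Hide Your Leader (HYL)**
>
> Serve users $1,\dots,\tau_0$ with Alg1. Then, for epochs $k=1,2,\dots$:
>
> 1. Compute the scores $S_k(a)=\sum_{i<k}w_i\mathbf 1\{V_i=a\}$. Let the candidate $\hat a_k$ be the first maximizer, and let $M_k=S_k(\hat a_k)$.
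> 2. Epoch $k$ consists of rounds $\tau_{k-1}+1,\dots,\tau_k$, where
> $$\tau_k=\max\big\{2\tau_{k-1},\ \lfloor\tau_0e^{M_k-12Kk}\rfloor\big\}.$$
> Call the epoch *certified* if $\tau_k\le\tau_0e^{M_k-2k}$.
> 3. If $w_k\ge1$, begin the epoch with Algorithm 1 on input $(w_k,\varepsilon_{2\tau_{k-1}},\hat a_k)$, and let $V_k$ be its vote. Otherwise set $V_k=\bot$.
> 4. If the epoch is certified, give $\hat a_k$ to its remaining users and discard their observations. Otherwise resume Alg1 on those users.

Since $\tau_{k-1}\ge2^{k-1}\tau_0$, we have $B(w_k)\le\tau_{k-1}\varepsilon_{2\tau_{k-1}}$ whenever $w_k\ge1$. The window therefore ends by round $2\tau_{k-1}\le\tau_k$. The algorithm does not need the horizon.

**Theorem 4.3.** Suppose that $t\varepsilon_t\to\infty$.

- (a) For any voter, HYL is $(\varepsilon,\delta)$-JDP, even if all votes are published.
- (b) Under Assumption 4.1, $\limsup_T\mathbb E\mathcal R(T)/\log T\le c$. For a constant profile and any $\eta>0$,
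$$
\mathbb E\mathcal R(T)\le(c+\eta)\log T+\frac{C}{\varepsilon}\qquad\text{for all }T\ge1,\ \varepsilon\in(0,1],
$$
where $C$ depends on the instance, the voter and $\eta$, but not on $T$ or $\varepsilon$.
- (c) For a constant profile and a voter that is sound on $\nu$,
$$
\mathbb E\mathcal R(T)\le R_1(T)+\frac{\Delta_{\max}(2+\log_2T)^2}{\varepsilon}\qquad\text{for all }T\ge1.
$$

**Proof Outline.** Each user's data enter at most one hidden run or Alg1, which gives privacy. A run of level $w$ costs about $cw$ and usually adds $w$ to the top score. Time advances roughly like the exponential of that score, so the leaders pay $(c+o(1))\log T$. A wrong candidate can obtain a long certificate only from wrong votes of large total weight, which is correspondingly unlikely. A late epoch is uncertified only if most of the voting weight has failed. As a result, all other users together incur finite expected regret over the infinite horizon. Appendix D gives the details.

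**Corollary 4.4.** Let Alg0 be any algorithm, possibly told its horizon, with expected regret $R_0(T)$. Suppose that rewards are observed and $t\varepsilon_t\to\infty$. There is an anytime, purely $\varepsilon$-JDP algorithm, using Alg0 only as a black box, such that on every instance
$$
\limsup_{T\to\infty}\frac{\mathbb E\mathcal R(T)}{\log T}\ \le\ \limsup_{T\to\infty}\frac{R_0(T)}{\log T}.
$$
For arbitrary feedback, the same holds on every instance with a unique optimal decision.

Thus every asymptotic logarithmic regret guarantee for tabular episodic RL also holds under pure JDP, including the instance-optimal guarantee of Dong and Ma (2023). With KL-UCB (Cappé et al., 2013) as the base, HYL attains the Lai–Robbins constant even when $\varepsilon_t$ is of order $(\log\log t)/t$.

Corollary 4.4 is pointwise in the instance. When gaps are tiny, short runs may favor a slightly suboptimal decision for a long time. The next section removes this weakness by making the voter sound.

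## 5 AN APPROACH WITH WORST-CASE GUARANTEES

Suppose that each observation is a pair $(z,r)$, where $z$ lies in a finite set and $r\in\mathbb R^p$ for some $p\ge0$. Let $\mathcal P$ be the family of laws $P=(\pi,\mu)$ under which $z\sim\pi$ and $r\mid z\sim\mathcal N(\mu_z,I_p)$. By convention, $\mu_z=0$ when $\pi_z=0$. This family includes Gaussian bandits with finitely many contexts. With $p=0$, it includes dueling bandits and tabular RL with finitely many reward values.

Let $\mathcal M$ be **any** class of instances with $P^\nu=(P_a^\nu)_a\in\mathcal P^K$. We assume that the gaps are given by a known measurable map $\Delta:\mathcal P^K\to[0,\infty)^K$ whose smallest coordinate is always zero. An instance is *regular* if it has a unique optimal decision $a^*$ and this map is continuous at $P^\nu$.

For a decision $b$, an allocation $\alpha\in[0,\infty)^K$ and $P\in\mathcal P^K$, define
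$$
\mathrm{Alt}(b)=\{\nu'\in\mathcal M:\Delta_b(\nu')>0\},\qquad I_b(\alpha,P)=\inf_{\nu'\in\mathrm{Alt}(b)}\sum_a\alpha_a\,\mathrm{KL}(P_a\|P_a^{\nu'}),
$$
with $0\cdot\infty=0$ and $\inf\emptyset=\infty$. The Graves–Lai constant of a regular instance is
$$
c^*(\nu)=\inf\Big\{\sum_a\alpha_a\Delta_a(\nu):\ \alpha\in[0,\infty)^K,\ I_{a^*}(\alpha,P^\nu)\ge1\Big\}.
$$

Our voter repeats an estimate-then-test trial in the style of Dong and Ma (2023). The *empirical law* of a sample is the member of $\mathcal P$ given by its symbol frequencies and conditional sample means.

> **Algorithm 3: Testing Voter of level $w$**
>
> Put $u=w+\log(2w)$. Perform up to $w$ independent trials as follows, and return $\bot$ if all of them fail.
>
> 1. Play each decision $\lceil\sqrt u\rceil$ times and form the empirical laws $\hat P$. Let $b$ be the first decision with $\Delta_b(\hat P)=0$.
> 2. Among integer vectors $m\in[\sqrt u,u^{1.1}]^K$ with $I_b(m,\hat P)\ge u+u^{0.95}$, choose one that minimizes $\sum_am_a\Delta_a(\hat P)$. The trial fails if there is none.
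> 3. Play each $a$ on $m_a$ fresh users, and let $L(P)$ be the likelihood of these new observations under $P$. If $L(\hat P)\ge e^uL(P^{\nu'})$ for all $\nu'\in\mathrm{Alt}(b)$, stop and vote for $b$. Otherwise the trial fails.

We may take $n(w)=wK(\lceil\sqrt u\rceil+\lceil u^{1.1}\rceil)$.

**Lemma 5.1.** Algorithm 3 is sound on every $\nu\in\mathcal M$. On every regular $\nu\in\mathcal M$ with $c^*(\nu)<\infty$, it satisfies Assumption 4.1 with $c=c^*(\nu)$.

Combining this with Theorem 4.3 gives our second main result.

**Theorem 5.2.** Let $\varepsilon\in(0,1]$ be constant, and let Alg1 be any anytime $(\varepsilon,\delta)$-JDP algorithm with $\delta\ge0$. Then HYL with Algorithm 3 is $(\varepsilon,\delta)$-JDP and satisfies both
$$
\mathbb E\mathcal R(T)\le R_1(T)+\frac{\Delta_{\max}(2+\log_2T)^2}{\varepsilon}\qquad\text{for all }\nu\in\mathcal M\text{ and all }T,
$$
$$
\limsup_{T\to\infty}\frac{\mathbb E\mathcal R(T)}{\log T}\le c^*(\nu)\qquad\text{for all regular }\nu\in\mathcal M.
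$$
With a fixed decision as the fallback, the second bound holds under pure JDP for every profile with $t\varepsilon_t\to\infty$.

The overhead in the first bound has no hidden constant and no dependence on $K$ or on the dimension.

**Proof Outline.** The pilot estimate is independent of the test data, so Markov's inequality gives soundness on the whole class. For efficiency, we show that a small change in the first argument of the KL divergence has a small effect, uniformly in the second argument. The planned allocation therefore has nearly optimal cost and passes the test with probability tending to one. See Appendix E.

**Linear bandits.** Suppose that a context $z$ is drawn from a finite set with probability $\pi_z>0$ and offers a finite arm set $\mathcal A_z\subset\mathbb R^d$. The arms together span $\mathbb R^d$, and arm $v$ yields a reward from $\mathcal N(\langle v,\theta\rangle,1)$. Assume that each context has a unique best arm $v_z^*$, and put $\Delta_{z,v}=\langle v_z^*-v,\theta\rangle$. With $H(\alpha)=\sum_{z,v}\alpha_{z,v}vv^\top$, define
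$$
c_{\rm lin}(\theta)=\inf\Big\{\sum_{z,v}\alpha_{z,v}\Delta_{z,v}:\ \alpha\ge0,\ H(\alpha)\succ0,\ \|v\|^2_{H(\alpha)^{-1}}\le\tfrac12\Delta_{z,v}^2\ \text{ whenever }\Delta_{z,v}>0\Big\}.
$$
Every algorithm that is consistent over $\theta\in\mathbb R^d$, private or not, has $\liminf_T\mathbb E\mathcal R(T)/\log T\ge c_{\rm lin}(\theta)$. This is due to Lattimore and Szepesvári (2017) for one context and to Hao et al. (2020) in general.

**Corollary 5.3.** The asymptotic bound of Theorem 5.2 is at most:

- (a) $c_{\rm lin}(\theta)$, for the linear bandits above;
- (b) $\displaystyle\sum_{i\ne1}\min_{j:\,q_{ij}<1/2}\frac{q_{1i}+q_{1j}-1}{2\,\mathrm{kl}(q_{ij},1/2)}$, for the class of dueling bandits with a Condorcet winner, at a preference matrix $(q_{ij})$ whose winner is arm $1$.

In (b), the pair $\{i,j\}$ has gap $(q_{1i}+q_{1j}-1)/2$ and $\mathrm{kl}$ is the Bernoulli divergence. The constant matches the non-private lower bound of Komiyama et al. (2015). Part (a), with a private UCB algorithm as Alg1, is the interpolation that Shariff and Sheffet asked for.

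**Remark 5.4.** Instance optimality here is an asymptotic statement. The levels $w_k$ grow very slowly, and the constant $C$ in Theorem 4.3(b) is very large. At moderate horizons, the useful guarantee is the one inherited from Alg1.

## 6 CONCLUSION AND FUTURE WORK

Joint differential privacy does not change the optimal coefficient of $\log T$ in stochastic problems with finitely many decisions and observed rewards. A secretly chosen set of leaders performs the exploration, and the other users provide cover at a bounded total cost. This works whenever $t\varepsilon_t\to\infty$, while budgets of order $1/t$ already force polynomial regret. With a sound voter, the same algorithm also keeps the worst-case guarantee of any private fallback.

Our results do not give lower-order terms that are polynomial in the problem size, which would probably require combining hidden leaders with model-specific noise. Infinite decision sets, adversarial contexts and users who return many times are also left open.

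## References

- Azize, A. and Basu, D. (2022). When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*.
- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S., and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
- Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*.
- Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. (2025). Near-optimal private learning in linear contextual bandits. arXiv:2502.13115.
- Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*.
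- Hanna, O. A., Girgis, A. M., Fragouli, C., and Diggavi, S. (2022). Differentially private stochastic linear bandits: (Almost) for free. arXiv:2207.03445.
- Hao, B., Lattimore, T., and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- He, Y. and Zhou, X. (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*.
- Kearns, M., Pai, M., Roth, A., and Ullman, J. (2014). Mechanism design in large games: Incentives and privacy. *ITCS*.
- Kirschner, J., Lattimore, T., Vernade, C., and Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*.
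- Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. (2015). Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Raveh, O., Honda, J., and Sugiyama, M. (2025). Multi-player approaches for dueling bandits. *AISTATS*. arXiv:2405.16168.
- Sajed, T. and Sheffet, O. (2019). An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*.
- Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*. arXiv:1810.00068.
- *The Price of Joint Differential Privacy in Bandits* (2027). arXiv:2612.44592.
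- Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., and Russo, A. (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
- Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *PNAS*.

## A RELATED WORK

When the whole decision sequence must be private, Shariff and Sheffet (2018) proved an $\Omega(K\log T/\varepsilon)$ lower bound for multi-armed bandits. Sajed and Sheffet (2019) and Azize and Basu (2022) gave algorithms of matching order, and Azize et al. (2025) identified the exact Bernoulli constant. These lower bounds let the observer see the protected user's own decision, so they do not apply to JDP.

The preprint *The Price of Joint Differential Privacy in Bandits* (2027) precedes us in exploiting this difference through hidden arms and subsampling. It also notes that Lemma 9 of Vietri et al. (2020) would preclude any such gain. We claim priority neither for separating the two privacy notions nor for unstructured bandits with a constant budget. Our contributions are the reduction for arbitrary algorithms, the exact constants in structured problems, the threshold at $1/t$, and the combination with worst-case guarantees.

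Other work on private structured problems mainly concerns worst-case regret. Examples include linear bandits (Hanna et al., 2022; Chen et al., 2025), tabular RL (Vietri et al., 2020) and RL with function approximation (He and Zhou, 2026). Without privacy, Kirschner et al. (2021) combine asymptotic optimality with near-minimax regret for linear bandits.

Several of our ingredients are known. Exploration by a single leader appears in Wang et al. (2020), and the black-box form that we build on is due to Raveh et al. (2025). Amplification by subsampling goes back to Kasiviswanathan et al. (2011); see also Balle et al. (2018). Mixing with the uniform distribution to obtain pure privacy is folklore. Voting over disjoint runs resembles sample-and-aggregate (Nissim et al., 2007), although here each vote is already private and the aggregation adds no noise. The test in Algorithm 3 is a split likelihood-ratio test (Wasserman et al., 2020), used for exploration as in Dong and Ma (2023). The lower bound follows the coupling method of Karwa and Vadhan (2018).

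## B COMPUTATIONAL AND SPACE COSTS

By round $T$, HYL has started at most $1+\log_2T$ epochs and stores one vote for each. Epoch $k$ has at most $n(w_k)\le B(w_k)\le k$ leaders, so the voter sees $O(\log^2T)$ users in total. Apart from calls to the voter and Alg1, and bookkeeping at epoch boundaries, a round needs only a constant number of random draws. Algorithm 3 optimizes over allocations and over the class, and we make no claim that it is computationally efficient.

## C LOWER BOUND PROOF

*Proof of Theorem 3.1.* Couple the users independently across rounds so that $X_s\sim\nu$, $X'_s\sim\nu'$ and $\mathbb P(X_s\ne X'_s)=\lambda$. Fix $t$ and realizations $x,x'$, and put
$$
D=\sum_{s<t}\varepsilon_s\mathbf 1\{x_s\ne x_s'\}.
$$
The decision $A_t$ depends only on users $s<t$, and it is a coordinate of $A_{-s}$ for each of them. Changing these users one at a time gives $\mathbb P_{x'}(A_t\in\mathcal O)\ge e^{-D}\mathbb P_x(A_t\in\mathcal O)$, where $\mathcal O$ is the optimal set of $\nu$. Hence
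$$
\mathbb P_x(A_t\notin\mathcal O)+\mathbb P_{x'}(A_t\in\mathcal O)\ge e^{-D}.
$$
The first event costs at least $\Delta$ under $\nu$, and the second costs at least $\Delta$ under $\nu'$. By Jensen's inequality, $\mathbb Ee^{-D}\ge\exp(-\lambda\sum_{s<t}\varepsilon_s)$. Summing over $t$ proves the claim. ∎

## D HIDE YOUR LEADER BLACK BOX ALGORITHM PROOFS

### D.1 Proof of Lemma 4.2

(a) Fix a user $t$ in the window and condition on the marks of all other users. Let $J$ consist of the first $n$ marked users other than $t$, or all of them if there are fewer than $n$. Whether or not $t$ is marked, every user outside $J\cup\{t\}$ receives the default decision. The outcome is therefore described by an element $o\in[K]^J\times([K]\cup\{\bot\})$.

Let $Q$ be the law of the outcome when $t$ is unmarked. It does not depend on $x_t$. In this case the leaders are exactly $J$, so blind runs ensure that
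$$
Q(o)\ge\frac{\beta}{K^{|J|}(K+1)}\ge\gamma\qquad\text{for every }o.
$$
For any value of $x_t$, the conditional probability of $o$ lies between $(1-\rho)Q(o)$ and $(1-\rho)Q(o)+\rho$. Since $\rho\le1/2$, the ratio of any two such probabilities is at most
$$
1+\frac{\rho}{(1-\rho)\gamma}\le1+\varepsilon'\le e^{\varepsilon'}.
$$
The other marks are independent of the data, so averaging over them preserves the inequality.

(b) Generate a complete execution of the voter on its own i.i.d. stream of users. In a run that is not blind, let the successive leaders be the users of this stream. This has the correct law because the marks are independent of the users.

The two votes agree unless the run is blind or fewer than $n$ users are marked. The number of marks is binomial with mean at least $8n$. By the Chernoff bound, it is below $n$ with probability at most $e^{-n}$. The votes thus differ with probability at most $\beta+e^{-n}\le2e^{-w}$.

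The decisions chosen by the voter form a prefix of its complete execution, so their expected regret is at most $g(w)$. Blind decisions add at most $\beta n\Delta_{\max}\le\Delta_{\max}$. ∎

### D.2 Proof of Theorem 4.3

Let $N$ be the number of epochs that begin by round $T$, so that $\{k\le N\}=\{\tau_{k-1}<T\}$. This event is determined before epoch $k$. Since the endpoints at least double, $N\le1+\log_2T$.

**Part (a).** Fix $t\le T$ and sequences $x,x'$ that differ only in user $t$. Extend both by the same arbitrary users so that the last window is completed. Let the *record* $\Gamma$ consist of the votes of epochs $1,\dots,N$ and the decisions of all their window users other than $t$.

The record determines the epochs, the windows, the candidates and the set of users served by Alg1. Its probability is a product of one factor per window, and each factor involves only the data in that window. Given the record, the only randomness left in $A_{-t}$ is that of Alg1. For a value $\omega$ of the record and an event $E$ about $A_{-t}$ and the votes, there are three cases.

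1. *User $t$ is in the window of epoch $k$.* Then $t\le2\tau_{k-1}$, so $\varepsilon_{2\tau_{k-1}}\le\varepsilon_t$. Lemma 4.2(a) gives $\mathbb P_x(\Gamma=\omega)\le e^{\varepsilon_t}\mathbb P_{x'}(\Gamma=\omega)$. The conditional probability of $E$ does not depend on user $t$.
2. *User $t$ is served by Alg1.* Then $\mathbb P_x(\Gamma=\omega)=\mathbb P_{x'}(\Gamma=\omega)$. The privacy of Alg1 gives $\mathbb P_x(E\mid\omega)\le e^{\varepsilon_t}\mathbb P_{x'}(E\mid\omega)+\delta$.
3. *Neither holds.* Then neither probability depends on user $t$.

Summing over $\omega$ gives $\mathbb P_x(E)\le e^{\varepsilon_t}\mathbb P_{x'}(E)+\delta$.

**Part (b).** Define the total weight and the failed weight before epoch $k$ by
$$
W_k=\sum_{i<k}w_i,\qquad U_k=\sum_{i<k}w_i\mathbf 1\{V_i\notin\mathcal O\}.
$$
By Assumption 4.1(b) and Lemma 4.2(b), for all but finitely many $i$, the conditional probability of $V_i\notin\mathcal O$ given the past is at most $3e^{-w_i}$. For these $i$, the conditional mean of $\exp(w_i\mathbf 1\{V_i\notin\mathcal O\})$ is at most $4$. For each remaining $i$, it is at most $e^{w_i}$. Thus, for a finite constant $C_0$,
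$$
\mathbb Ee^{U_k}\le C_04^k\qquad\text{for all }k.\tag{1}
$$

The first $\tau_0$ users cost at most $\tau_0\Delta_{\max}$. Any later regret comes from one of the following three sources.

*Certified epochs with a suboptimal candidate.* In such an epoch, $M_k\le U_k$ and hence $\tau_k\le\tau_0e^{U_k-2k}$. By (1), the expected total length of these epochs is at most
$$
\tau_0C_0\sum_{k\ge1}(4e^{-2})^k\le2C_0\tau_0.\tag{2}
$$

*Uncertified epochs.* Put $M_0=W_0=0$. Unrolling the definition of $\tau_k$ shows that, for some $i\in\{0,\dots,k\}$,
$$
\tau_k\le2^{k-i}\tau_0e^{M_i-12Ki}\le\tau_0e^{k+M_i-12Ki}.
$$
If epoch $k$ is uncertified, it follows that
$$
M_k<M_i+3k-12Ki.
$$
Since $M_i\le M_k$, this forces $i<k/(4K)$. The weights are nondecreasing, so $M_i\le W_i\le(i/k)W_k\le W_k/(4K)$. Consequently,
$$
\tau_k\le\tau_0e^{k+W_k/4},\qquad M_k\le\frac{W_k}{4K}+3k.
$$
The votes for optimal decisions have total weight at most $KM_k$, so $U_k\ge\frac34W_k-3Kk$. Markov's inequality and (1) now give
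$$
\mathbb E\big[\tau_k\mathbf 1\{k\text{ is uncertified}\}\big]\le\tau_0e^{k+W_k/4}\cdot C_04^ke^{3Kk-3W_k/4}\le C_0\tau_0\,e^{(3K+3)k-W_k/2}.\tag{3}
$$
Because $W_k/k\to\infty$, these terms are summable.

*Decisions chosen by the voter or at random.* Suppose that $N\ge2$. From $\tau_{N-1}\le T-1$, we obtain $M_{N-1}\le\log T+12KN$. The votes for $a^\circ$ in epochs $1,\dots,N-2$ have total weight at most $M_{N-1}$, and each of the last two votes has weight at most $\log N$. Therefore
$$
\sum_{k\le N}\big(w_k\mathbf 1\{V_k=a^\circ\}-12K\big)\le\log T+2\log(1+\log_2T).\tag{4}
$$
This also holds when $N\le1$, since $w_1=0$.

Fix $\zeta\in(0,1)$. By Assumption 4.1(a),(c) and Lemma 4.2(b), there is a $k_0$ such that, for $k\ge k_0$,
$$
g(w_k)+\Delta_{\max}\le(c+\zeta)w_k,\qquad \mathbb E\big[w_k\mathbf 1\{V_k=a^\circ\}-12K\,\big|\,\text{past}\big]\ge(1-\zeta)w_k.
$$
Since $\{k\le N\}$ is determined before epoch $k$, taking expectations in (4) gives
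$$
(1-\zeta)\sum_{k\ge k_0}w_k\,\mathbb P(k\le N)\le\log T+2\log(1+\log_2T)+12Kk_0.
$$
By Lemma 4.2(b), the expected regret from this source is at most
$$
C_1+\frac{c+\zeta}{1-\zeta}\Big(\log T+2\log(1+\log_2T)+12Kk_0\Big),\tag{5}
$$
where $C_1$ accounts for the runs before epoch $k_0$.

We now multiply (2) and the sum of (3) by $\Delta_{\max}$, add (5), and choose $\zeta$ small. For every $\eta>0$, this yields
$$
\mathbb E\mathcal R(T)\le(c+\eta)\log T+C_2\tau_0,
$$
where $C_2$ depends on the profile only through the sequence $(w_k)$. This proves the asymptotic claim.

For a constant profile, $2^{k-1}\tau_0\varepsilon\ge2^{k-1}\ge k$, so $b_k=k$. The sequence $(w_k)$ is then independent of $\varepsilon$. Since $\tau_0\le2/\varepsilon$, the second claim follows.

**Part (c).** Whether a user is passed to Alg1 is decided before that user arrives. Hence Alg1 receives an i.i.d. stream, of which it serves at most $T$ users by round $T$. Gaps are nonnegative, so these users have expected regret at most $R_1(T)$.

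The windows have total length at most $\sum_{k\le N}\lceil k/\varepsilon\rceil\le N(N+1)/\varepsilon$.

Let $U'_k$ be the total weight of the votes for suboptimal decisions before epoch $k$. Soundness holds at every level, so the argument for (1) gives $\mathbb Ee^{U'_k}\le4^{k-1}$. If the candidate is suboptimal, then $M_k\le U_k'$. The expected total length of the certified epochs with a suboptimal candidate is therefore at most
$$
\tau_0\sum_{k\ge1}4^{k-1}e^{-2k}=\frac{\tau_0}{e^2-4}\le\frac2\varepsilon.
$$
All other users receive an optimal decision. Finally, $N(N+1)+2\le(2+\log_2T)^2$. ∎

### D.3 Proof of Corollary 4.4

We use a fixed decision as Alg1 and construct a voter from Alg0. At level $w$, it proceeds as follows.

1. Run Alg0 for $n_0=\lceil w^2e^w\rceil$ rounds. Let $b$ be a most frequently played decision.
2. Play each decision $\lceil\sqrt w\rceil$ times. Let $b'$ be the first decision whose average reward is within $w^{-1/8}$ of the largest.
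3. Play $b$ and $b'$ on $w^2$ fresh users each. Vote for $b'$ if the two new averages differ by at most $w^{-1/8}$, and for $b$ otherwise.

Steps 2 and 3 prevent the votes from being split among several optimal decisions.

Fix an instance with $c=\limsup_TR_0(T)/\log T<\infty$ and at least one positive gap, since otherwise there is nothing to prove. Let $a^\circ$ be the first optimal decision. Constants below may depend on the instance.

If $b$ is suboptimal, Alg0 has incurred regret at least $n_0\Delta_{\min}/K$. Hence
$$
\mathbb P(b\notin\mathcal O)\le\frac{KR_0(n_0)}{n_0\Delta_{\min}}=O(e^{-w}/w).
$$
For large $w$, we have $b'=a^\circ$ whenever all averages in step 2 are within $w^{-1/8}/2$ of their means. Sub-Gaussian concentration gives $\mathbb P(b'\ne a^\circ)\le Ce^{-w^{1/4}/C}$. We can now verify Assumption 4.1.

(a) Step 1 costs at most $(c+o(1))\log n_0=(c+o(1))w$. Step 2 costs $O(\sqrt w)$. Step 3 costs at most $w^2\Delta_{\max}\big(\mathbb P(b\notin\mathcal O)+\mathbb P(b'\ne a^\circ)\big)=o(1)$.

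(b) If $b$ is optimal and $b'$ is not, their means differ by at least $\Delta_{\min}$. For large $w$, step 3 then selects $b'$ with probability at most $Ce^{-w^2/C}$. Thus $\mathbb P(V\notin\mathcal O)\le O(e^{-w}/w)+Ce^{-w^2/C}\le e^{-w}$ for large $w$.

(c) If $b$ is optimal and $b'=a^\circ$, their means are equal, and step 3 selects $a^\circ$ with probability tending to one.

For arbitrary feedback and a unique optimal decision, omit steps 2 and 3 and vote for $b$. The bounds for step 1 then give all three conditions. In either case, Theorem 4.3(a),(b) completes the proof. ∎

## E PROOFS FOR THE WORST-CASE APPROACH

### E.1 A Stability Lemma

Say that $P=(\pi,\mu)$ is *$\xi$-close* to $P^\circ=(\pi^\circ,\mu^\circ)$ if $|\pi_z-\pi^\circ_z|\le\xi\pi_z^\circ$ and $\|\mu_z-\mu_z^\circ\|\le\xi$ for every $z$.

**Lemma E.1.** For each $P^\circ\in\mathcal P$, there is a constant $C$ with the following property. If $0<\xi\le1/4$ and $P,Q$ are both $\xi$-close to $P^\circ$, then
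$$
\mathrm{KL}(Q\|R)\ge(1-3\xi)\,\mathrm{KL}(P\|R)-C\xi\quad\text{for all }R\in\mathcal P,\qquad\text{and}\qquad \mathrm{KL}(P\|Q)\le4C\xi.
$$

*Proof.* Let $h$ denote entropy, and put $\ell_z(\mu)=\log(1/\pi^R_z)+\frac12\|\mu-\mu^R_z\|^2\in[0,\infty]$. Then
$$
\mathrm{KL}(P\|R)=-h(\pi^P)+\sum_z\pi_z^P\ell_z(\mu_z^P),
$$
and likewise for $Q$. Closeness gives $\pi_z^Q\ge(1-2\xi)\pi_z^P$ and $\|\mu_z^Q-\mu_z^P\|\le2\xi$. The inequality $\|v+v'\|^2\ge(1-\xi)\|v\|^2-\|v'\|^2/\xi$ gives $\ell_z(\mu_z^Q)\ge(1-\xi)\ell_z(\mu_z^P)-2\xi$. Therefore
$$
\mathrm{KL}(Q\|R)\ge(1-3\xi)\big(\mathrm{KL}(P\|R)+h(\pi^P)\big)-2\xi-h(\pi^Q).
$$
Both $\pi^P$ and $\pi^Q$ have the support of $\pi^\circ$, with positive entries bounded away from zero. Entropy is bounded and Lipschitz on this set, so $|h(\pi^Q)-(1-3\xi)h(\pi^P)|=O(\xi)$. This proves the first claim. The second follows by taking $R=Q$. ∎

### E.2 Proof of Lemma 5.1

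The likelihoods and the extended-valued divergences are continuous in the parameters of $\nu'$. The optimizations over $\mathrm{Alt}(b)$ can thus be restricted to a countable dense subset, so the algorithm is measurable.

**Soundness.** Condition on step 1 of a trial, which fixes $b$, $m$ and $\hat P$. If $b$ is suboptimal for the true instance $\nu$, then $\nu\in\mathrm{Alt}(b)$, and acceptance requires $L(\hat P)/L(P^\nu)\ge e^u$. This ratio has conditional mean at most one. A trial therefore votes for a suboptimal decision with probability at most $e^{-u}$. Over all trials, the probability is at most
$$
we^{-u}=e^{-w}/2.\tag{6}
$$

**One trial on a regular instance.** Let $\nu$ be regular with $c^*=c^*(\nu)<\infty$, put $\xi=u^{-1/5}$, and take $u$ large. Constants may depend on $\nu$.

Consider the empirical law of at least $\sqrt u$ samples from $P^\nu_a$. Symbols of probability zero almost surely do not occur. Apply Hoeffding's inequality to the other frequencies, and then a Gaussian tail bound to the conditional means. This shows that the empirical law is $\xi$-close to $P^\nu_a$ except with probability $C\exp(-u^{1/10}/C)$.

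Let $G$ be the event that closeness holds for all the pilot laws $\hat P_a$ and, if step 3 is reached, for all its empirical laws $\bar P_a$. Then $\mathbb P(G^c)$ decays faster than any power of $u$.

If all coordinates of $P,Q\in\mathcal P^K$ are $\xi$-close to those of $P^\nu$, and all entries of $m$ are at most $u^{1.1}$, Lemma E.1 gives
$$
I_{a^*}(m,Q)\ge(1-3\xi)\,I_{a^*}(m,P)-KCu^{0.9}.\tag{7}
$$

Fix $\eta>0$. On $G$ and for large $u$, regularity implies that $b=a^*$ and that $\Delta_a(\hat P)$ is within a factor $1+\eta$ of $\Delta_a$ for every $a\ne a^*$. Choose $\alpha$ with $I_{a^*}(\alpha,P^\nu)\ge1$ and $\sum_a\alpha_a\Delta_a\le c^*+\eta$, and set
$$
m_a^\circ=\big\lceil(1+\eta)\alpha_au+\sqrt u\,\big\rceil.
$$
For large $u$, these entries lie in $[\sqrt u,u^{1.1}]$. By (7),
$$
I_{a^*}(m^\circ,\hat P)\ge(1-3\xi)(1+\eta)u-KCu^{0.9}\ge u+u^{0.95}.
$$
Thus $m^\circ$ is feasible in step 2, and the chosen vector $m$ satisfies
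$$
\sum_am_a\Delta_a\le(1+\eta)^2\sum_am_a^\circ\Delta_a\le(1+\eta)^3(c^*+\eta)u+O(\sqrt u).
$$
The pilot costs $O(\sqrt u)$, and the event $G^c$ contributes $O(u^{1.1})\mathbb P(G^c)=o(1)$. Since $\eta$ is arbitrary, a trial has expected regret at most $(c^*+o(1))u$.

We next check that the trial accepts on $G$. For any $P\in\mathcal P^K$, the log-likelihood $\log L(P)$ equals $-\sum_am_a\mathrm{KL}(\bar P_a\|P_a)$ plus a term that does not depend on $P$. By (7) and the second claim of Lemma E.1, every $\nu'\in\mathrm{Alt}(a^*)$ satisfies
$$
\begin{aligned}
\log\frac{L(\hat P)}{L(P^{\nu'})}&\ge I_{a^*}(m,\bar P)-\sum_am_a\mathrm{KL}(\bar P_a\|\hat P_a)\\
&\ge(1-3u^{-0.2})(u+u^{0.95})-5KCu^{0.9}\ \ge\ u
\end{aligned}
$$
for large $u$. The probability $f_w$ that a trial fails therefore tends to zero.

**The whole voter.** Trials are independent and $u/w\to1$, so
$$
g(w)\le\frac{(c^*+o(1))u}{1-f_w}=(c^*+o(1))w.
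$$
By (6), $\mathbb P(V\ne a^*)\le e^{-w}/2+f_w^{\,w}\le e^{-w}$ for large $w$. Assumption 4.1 holds with $a^\circ=a^*$. ∎

Theorem 5.2 follows from Lemma 5.1 and Theorem 4.3. Its asymptotic bound is trivial when $c^*(\nu)=\infty$.

### E.3 Proof of Corollary 5.3

(a) Decisions are maps from contexts to arms. The mean reward $\sum_z\pi_z\mu_z$ is continuous in the observation law and the optimal policy is unique, so the instance is regular. It remains to show that $c^*\le c_{\rm lin}(\theta)$.

Let $\alpha$ be feasible for $c_{\rm lin}(\theta)$. For each $(z,v)$, put weight $\alpha_{z,v}/\pi_z$ on the policy that plays $v$ in context $z$ and is optimal elsewhere. Add weight $s>0$ to the optimal policy. This allocation has cost $\sum_{z,v}\alpha_{z,v}\Delta_{z,v}$. Its weighted divergence from any $\theta'$ is at least $\frac12\|\theta-\theta'\|_{H_s}^2$, where
$$
H_s=H(\alpha)+s\sum_z\pi_z\,v_z^*v_z^{*\top}.
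$$
If the optimal policy for $\theta$ is suboptimal for $\theta'$, then $\langle v-v_z^*,\theta'\rangle>0$ for some $z$ and some $v\ne v_z^*$. By the Cauchy–Schwarz inequality,
$$
\Delta_{z,v}<\langle v-v^*_z,\theta'-\theta\rangle\le\Big(\frac{\Delta_{z,v}}{\sqrt2}+\frac1{\sqrt{s\pi_z}}\Big)\|\theta-\theta'\|_{H_s}.
$$
Here we used $\|v\|_{H_s^{-1}}\le\|v\|_{H(\alpha)^{-1}}$ and $\|v_z^*\|^2_{H_s^{-1}}\le1/(s\pi_z)$. There are finitely many pairs $(z,v)$, so the allocation has $I_{a^*}\ge1-o(1)$ as $s\to\infty$. Rescaling it by $1+o(1)$ makes it feasible for $c^*$. Letting $s\to\infty$ and taking the infimum over $\alpha$ proves the claim.

(b) We first extend the gaps to all preference matrices. Let $i^*$ be the first maximizer of $\min_{j\ne i}q_{ij}$, and give the pair $\{i,j\}$ the gap
$$
\tfrac12\big[(q_{i^*i}-\tfrac12)_++(q_{i^*j}-\tfrac12)_+\big],
$$
with diagonal entries read as $1/2$. Near a matrix with Condorcet winner $1$, we have $i^*=1$. The map is continuous there and $\{1,1\}$ is the unique optimal decision, so the instance is regular.

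For each $i\ne1$, let $j(i)$ attain the minimum in the statement, and put weight $1/\mathrm{kl}(q_{ij(i)},1/2)$ on the pair $\{i,j(i)\}$. Any alternative $q'$ has a Condorcet winner $i\ne1$, so $q'_{ij(i)}>1/2>q_{ij(i)}$. It follows that
$$
\mathrm{kl}(q_{ij(i)},q'_{ij(i)})\ge\mathrm{kl}(q_{ij(i)},1/2).
$$
The allocation is therefore feasible for $c^*$, and its cost is the stated constant. ∎
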